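# On the Sharp Growth Rate of the Error in the Augmented Lagrangian Algorithm with Increasing Weights for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the system

$$\begin{pmatrix} A & L^T \\ L & 0 \end{pmatrix} \begin{pmatrix} c \\ \lambda \end{pmatrix} = \begin{pmatrix} F \\ G \end{pmatrix}, \tag{1}$$

with $A$ a real $(n,n)$ matrix, $L\neq 0$ a real $(m,n)$ matrix and $G\in \mathrm{Im}(L)$. Awanou and Lai estimated the error in $c$ for the augmented Lagrangian algorithm with a fixed weight matrix. We determine how far such an estimate extends when the weights increase during the iteration. Assume that $|x|^2=(Ax,x)$ is nonnegative, that it is positive definite on the kernel of $L$, and that $(Ax,y)\le\alpha|x||y|$. Assume also that the ratio of the step to the penalty parameter stays in a compact subset of $(0,2)$. We prove that $l$ steps with nondecreasing weights multiply the energy error by at most

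$$C\,l^{\gamma},\qquad \gamma=\frac{\alpha-1}{2(\alpha+1)},$$

with $C$ independent of $L$, of the weights and of the dimensions. For every $\alpha>1$ this order is attained by an example of size two. It is also attained with diagonal weights, each of which is multiplied by a fixed factor until it reaches its own ceiling.

*Key words:* Augmented Lagrangian algorithm, nonsymmetric saddle point problems, lower bounds

*MSC:* 65F10, 65K15

## 1 Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for Euclidean inner products and norms. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is nonnegative, and $\|x\|_X^2=(Xx,x)$. Throughout, $A_s=\frac12(A+A^T)$ is nonnegative and is positive definite on $\mathrm{Ker}(L)$. The energy seminorm $|x|=\|x\|_{A_s}$ is assumed to satisfy

$$(Ax,y)\le\alpha\,|x|\,|y|\quad\text{for all }x,y\in\mathbb R^n, \tag{2}$$

with $\alpha\ge1$. These are the hypotheses of [1, Theorem 3], see also [2]. For symmetric $A$ one can take $\alpha=1$.

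Given $\lambda^{(0)}$, parameters $r_j,\rho_j>0$ and symmetric positive definite matrices $M_j$, the algorithm computes, for $j=0,1,\dots$,

$$\begin{cases} (A + r_jL^T M_j^{-1}L)c^{(j+1)} + L^T\lambda^{(j)} = F + r_jL^T M_j^{-1}G \\ \lambda^{(j+1)} = \lambda^{(j)} + \rho_j M_j^{-1}(Lc^{(j+1)} - G). \end{cases} \tag{3}$$

Awanou and Lai [1] studied (3) with fixed $r$, $\rho$ and $M$. They showed that the error in the multiplier does not increase if $\rho\le 2r$. For $r=\rho=1/\epsilon$ they obtained

$$\|c-c^{(l+1)}\|\le C\epsilon\,\|c-c^{(l)}\|.$$

Their constant is proportional to $k_0^{-2}$, where $k_0$ is the smallest nonzero singular value of $L$. The estimate is thus a contraction only when the penalty is large compared with $k_0^{-2}$. They also point out that conditioning limits the size of the penalty, and that $M$ can be chosen to offset this.

When $k_0$ is small or unknown, a classical strategy, going back to Powell [9], is to start with moderate penalties and raise them separately for each constraint. This leads to the assumption that the *weights* $W_j=\rho_jM_j^{-1}$ satisfy

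$$W_0\preceq W_1\preceq W_2\preceq\cdots. \tag{4}$$

For the main estimates we also require, for some $0<\delta\le1$,

$$\delta\le\rho_j/r_j\le2-\delta\quad\text{for all }j. \tag{5}$$

The initial error is measured through a vector $c^{(0)}$ such that

$$Ac^{(0)}+L^T\lambda^{(0)}=F. \tag{6}$$

We always assume (6). Such a vector exists if $A$ is invertible. Otherwise, one preliminary step with $r=\rho$ produces a pair satisfying (6).

If $A$ is symmetric and $r_j=\rho_j$, the energy error never increases, whatever $L$ and the weights may be. One may hope that for nonsymmetric $A$ this survives up to a factor depending on $\alpha$. Our purpose is to show that it does not, and to find the exact order of the loss. Under (2) and (4)–(6) we prove that

$$|c-c^{(l)}|\le \frac{5\alpha}{\sqrt\delta}\;l^{\gamma}\,|c-c^{(0)}|,\qquad \gamma=\frac{\alpha-1}{2(\alpha+1)}. \tag{7}$$

For every $\alpha>1$ we construct examples in which the order $l^\gamma$ is attained.

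The growth can also be expressed in terms of

$$\chi=\frac{\alpha^2\,\|A_s\|\,\|M_0\|}{\rho_0\,k_0^2},$$

which plays the role of the factor $C\epsilon$ above. For fixed $\alpha$ and $\delta$, the largest possible amplification over all steps is of order $\chi^\gamma$ as $\chi\to\infty$.

For the symmetric theory we refer to [6], and for the interpretation of (3) as a proximal method to [10]. Nonsymmetric problems were studied after [1] by Huang, Dai, Orban and Saunders [7], and by Farrell, Neilan, Parker and Scott [5]. The latter prove geometric convergence for every fixed $r=\rho$ when $A$ is positive definite, with constants explicit in the inf-sup constant. These works keep the weight fixed.

For varying weights, the standard tool is monotonicity in a variable metric [4]. Applied to the multiplier, it bounds the amplification by $(\chi/2)^{1/2}$, see Lemma 4. For $r_j=\rho_j$ there is also the elementary bound $\alpha^l$. We know of no earlier bound better than these two, and of no earlier lower bound under (4).

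Three classical ideas enter the proofs. We test the error equation with partial sums of the errors, as in uniqueness proofs for evolution equations. We estimate the result by a weighted form of Hardy's inequality, related to the fact that the identity minus the Cesàro operator has norm one [3]. The examples use rotating coefficients, as does the example of Markus and Yamabe [8]. Here the rotation has to be slow enough for (4) to hold.

Section 2 derives the error equations. Section 3 treats convergence and bounds in the mean, and Section 4 proves (7) and a convergence rate. The examples are in Section 5.

## 2 Solvability and error equations

This section collects the identities used later. Since $A_s$ is positive definite on $\mathrm{Ker}(L)$, there is a unique $c$ with $Lc=G$ and $F-Ac\in\mathrm{Ker}(L)^\perp=\mathrm{Im}(L^T)$. Hence (1) is solvable, and $\lambda$ is determined up to $\mathrm{Ker}(L^T)$. The matrix $A+r_jL^TM_j^{-1}L$ has a positive definite symmetric part, so (3) is well defined.

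Put

$$u^{(j)}=c^{(j)}-c,\qquad p^{(j)}=\lambda^{(j)}-\lambda,\qquad B_j=L^TW_jL,\qquad \tau_j=r_j/\rho_j.$$

Then (1) and (3) give

$$(A+\tau_jB_j)u^{(j+1)}+L^Tp^{(j)}=0,\qquad p^{(j+1)}=p^{(j)}+W_jLu^{(j+1)}. \tag{8}$$

We also define

$$v^{(0)}=u^{(0)},\qquad v^{(j+1)}=(1-\tau_j^{-1})v^{(j)}+\tau_j^{-1}u^{(j+1)}. \tag{9}$$

**Lemma 1** *For all $j\ge 0$ we have $Av^{(j)}+L^Tp^{(j)}=0$, and*

$$(A+\tau_jB_j)u^{(j+1)}=Av^{(j)},\qquad Av^{(j+1)}=Av^{(j)}-B_ju^{(j+1)}. \tag{10}$$

**Proof:** The first identity holds for $j=0$ by (6). If it holds for $j$, then (8) gives the first equation of (10), and (9) then gives the second. Since $L^Tp^{(j+1)}=L^Tp^{(j)}+B_ju^{(j+1)}$, the identity holds for $j+1$. □

In particular the pair $(c+v^{(j)},\lambda^{(j)})$ satisfies (6), so the algorithm can be regarded as starting afresh at any step.

If $r_j=\rho_j$ for all $j$, then $v^{(j)}=u^{(j)}$. Testing (10) with $u^{(j+1)}$ gives $|u^{(j+1)}|\le\alpha|u^{(j)}|$ for arbitrary weights. This is the bound $\alpha^l$ of the introduction, and for $\alpha=1$ it is the monotonicity of the symmetric case.

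It is convenient to count the steps backwards. For a fixed $l\ge1$, set

$$x_k=u^{(l+1-k)}\quad(1\le k\le l+1),\qquad H_k=B_{l-k},\quad t_k=\tau_{l-k}\quad(1\le k\le l).$$

Thus $x_1$ is the final error and $x_{l+1}$ is the initial one. Under (4) we have $H_1\succeq\cdots\succeq H_l\succeq0$.

**Lemma 2** *Let $V_0=0$, let $V_1,\dots,V_l\in\mathbb R^n$, and put $\overline V_k=t_kV_k+(1-t_k)V_{k-1}$. Then*

$$\sum_{k=1}^l(Ax_k,V_k-V_{k-1})+\sum_{k=1}^l(H_kx_k,\overline V_k)=(Au^{(0)},V_l). \tag{11}$$

**Proof:** For $j\ge1$, (10) gives two expressions for $Av^{(j)}$:

$$Au^{(j+1)}+\tau_jB_ju^{(j+1)}=Av^{(j)}=Au^{(j)}+(\tau_{j-1}-1)B_{j-1}u^{(j)}.$$

For $j=0$ the same holds without the last term. Therefore

$$A(x_{k+1}-x_k)=t_kH_kx_k+(1-t_{k+1})H_{k+1}x_{k+1},\qquad 1\le k\le l,$$

where the last term is absent for $k=l$. Take the inner product with $V_k$, sum over $k$, and sum by parts on the left. □

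**Lemma 3** *If $X_1\succeq\cdots\succeq X_l\succeq0$ and $Z_0=0$, then for any vectors $Z_1,\dots,Z_l$,*

$$\sum_{k=1}^l\left(\|Z_k\|_{X_k}^2-\|Z_{k-1}\|_{X_k}^2\right)\ge0 .$$

**Proof:** With $X_{l+1}=0$, the sum equals $\sum_{k=1}^l((X_k-X_{k+1})Z_k,Z_k)$. □

## 3 Convergence

We begin with what follows from the known argument, namely the proof of [1, Theorem 4] carried out in a variable metric.

**Lemma 4** *Assume (4) and $\rho_j\le2r_j$ for all $j$. Then*

$$\sum_{i>j}|u^{(i)}|^2\le\frac\chi2\,|v^{(j)}|^2\quad\text{for all }j\ge0. \tag{12}$$

*If (5) holds as well, then $c^{(l)}$ converges to $c$.*

**Proof:** From (8),

$$\|p^{(i+1)}\|^2_{W_i^{-1}}=\|p^{(i)}\|^2_{W_i^{-1}}-2|u^{(i+1)}|^2-(2\tau_i-1)\|u^{(i+1)}\|_{B_i}^2. \tag{13}$$

Since $W_{i+1}^{-1}\preceq W_i^{-1}$, summation gives

$$2\sum_{i>j}|u^{(i)}|^2\le\|W_0^{-1}\|\,\|p^{(j)}\|^2.$$

The vectors $u^{(i)}$ and $v^{(i)}$ do not depend on the choice of $\lambda$. For the given $j$, choose $\lambda$ so that $p^{(j)}\in\mathrm{Im}(L)$. By Lemma 1 and (2),

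$$k_0\|p^{(j)}\|\le\|L^Tp^{(j)}\|=\|Av^{(j)}\|\le\alpha\|A_s\|^{1/2}|v^{(j)}|,$$

and (12) follows.

Under (5) we have $2\tau_i-1\ge\delta/2$, so (13) also shows that $\|u^{(i)}\|_{B_0}\to0$. As $A_s+B_0$ is positive definite, $u^{(i)}\to0$. □

The next theorem does not involve $k_0$. It shows that the errors cannot be large on average.

**Theorem 5** *Assume that $\rho_j\le2r_j$ and $W_{j+1}\succeq\mu W_j$ for all $j$, where $\mu\ge1$. Then for all $l\ge1$,*

$$\sum_{j=1}^l\mu^j|u^{(j)}|^2\le\alpha^2|u^{(0)}|^2\sum_{j=1}^l\mu^j. \tag{14}$$

*The constant $\alpha^2$ cannot be lowered. In particular $|u^{(l)}|\le\alpha\sqrt l\,|u^{(0)}|$, and if $\mu>1$,*

$$|u^{(l)}|\le\alpha\sqrt{\frac{\mu}{\mu-1}}\;|u^{(0)}|. \tag{15}$$

**Proof:** In Lemma 2 take $V_k=\sum_{i=1}^k\mu^{-i}x_i$, and put $X_k=\mu^kH_k$. Then

$$2(H_kx_k,\overline V_k)=\|V_k\|^2_{X_k}-\|V_{k-1}\|^2_{X_k}+(2t_k-1)\|V_k-V_{k-1}\|_{X_k}^2 .$$

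The matrices $X_k$ are nonincreasing, so the second sum in (11) is nonnegative by Lemma 3. Hence

$$\sum_{k=1}^l\mu^{-k}|x_k|^2\le\alpha|u^{(0)}|\,|V_l|\le\alpha|u^{(0)}|\Big(\sum_{k=1}^l\mu^{-k}\Big)^{1/2}\Big(\sum_{k=1}^l\mu^{-k}|x_k|^2\Big)^{1/2},$$

which gives (14). Keeping only the term $j=l$ on the left of (14) gives the other two bounds.

For the optimality, take $n=m=2$, $L=I$, $r_j=\rho_j$ and

$$A=\begin{pmatrix}1&\sqrt{\alpha^2-1}\\-\sqrt{\alpha^2-1}&1\end{pmatrix}. \tag{16}$$

Here $A_s=I$ and $A/\alpha$ is a rotation, so (2) holds. Let $\|u^{(0)}\|=1$ and $f=Au^{(0)}/\alpha$, and let $e$ be a unit vector orthogonal to $f$. Take $W_j=\mu^j(\eta I+\eta^{-1}ee^T)$. As $\eta\to0$ we have $(A+W_j)^{-1}\to ff^T$. Therefore $u^{(j)}\to\alpha f$ for every $j\ge1$. □

**Remark.** For fixed $M$ and fixed $r=\rho$, a standard duality argument turns (14) into a uniform bound. Write $B=B_j$, $Q=(A+B)^{-1}A$ and $\widetilde Q=(A^T+B)^{-1}A^T$. The proof of (14) uses the algorithm only through (10). It therefore applies, with $\mu=1$, to every orbit of $Q$ and of $\widetilde Q$. Since $AQ=\widetilde Q^TA$, we have for $1\le j\le l$

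$$|u^{(l)}|^2=(AQ^ju^{(0)},\widetilde Q^{\,l-j}u^{(l)})\le\alpha\,|Q^ju^{(0)}|\,|\widetilde Q^{\,l-j}u^{(l)}| .$$

Averaging over $j$ and using the Cauchy–Schwarz inequality gives $|u^{(l)}|\le\alpha^3|u^{(0)}|$. So, for $r=\rho$ and a given $\alpha$, unbounded amplification requires both a nonsymmetric $A$ and varying weights.

## 4 Convergence Rate

We now lower the exponent $1/2$ of Theorem 5 to $\gamma$. For this the test vectors are damped at a rate adapted to $\alpha$.

**Theorem 6** *Assume (2) and (4)–(6). Then (7) holds for all $l\ge1$.*

**Proof:** Put $b=1/(1+\alpha)$, so that

$$0<b\le\tfrac12,\qquad 1-b=b\alpha,\qquad 1-2b=2\gamma .$$

For $k\ge1$ define

$$s_k=k+\frac1\delta,\qquad \omega_k=1+\frac{2b}{s_k}-\frac1{\delta s_k^2},\qquad w_1=1,\qquad w_{k+1}=\frac{w_k}{\omega_k},\qquad q_k=s_kw_k .$$

Note that $s_k\ge2$, that $1/(\delta s_k^2)\le1/4$, and that $\sum_{k\ge1}1/(\delta s_k^2)\le1$. In particular $\omega_k>0$.

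We apply Lemma 2 to the vectors defined by $V_0=0$ and

$$\Big(1+\frac b{s_k}\Big)V_k=V_{k-1}+w_kx_k .$$

For a fixed $k$ we abbreviate

$$d=V_k-V_{k-1},\qquad y=V_k/s_k,\qquad z=w_kx_k=d+by .$$

We first show that the second sum in (11) is nonnegative. Write $H=H_k$ and $t=t_k$. Since $\overline V_k=V_k+(t-1)d$, expansion gives

$$2(Hz,\overline V_k)=\Big(1+\frac{2b}{s_k}\Big)\|V_k\|_H^2-\|V_{k-1}\|_H^2+(2t-1)\|d\|_H^2+2b(t-1)(Hy,d).$$

The last two terms add up to at least $-b^2\frac{(t-1)^2}{2t-1}\|y\|_H^2$. With $\sigma=1/t\in[\delta,2-\delta]$, we have

$$\frac{(t-1)^2}{2t-1}=\frac{(1-\sigma)^2}{\sigma(2-\sigma)}\le\frac1\delta .$$

Thus $2(Hz,\overline V_k)\ge\omega_k\|V_k\|_H^2-\|V_{k-1}\|_H^2$, that is,

$$2(H_kx_k,\overline V_k)\ge\frac{\|V_k\|_{H_k}^2}{w_{k+1}}-\frac{\|V_{k-1}\|_{H_k}^2}{w_k}.$$

By Lemma 3 with $X_k=H_k$ and $Z_k=w_{k+1}^{-1/2}V_k$, the sum of these terms is nonnegative. From (11) and (2) we obtain

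$$\sum_{k=1}^l(Ax_k,V_k-V_{k-1})\le\alpha\,|u^{(0)}|\,|V_l|. \tag{17}$$

Next we bound the left side of (17) from below. By (2),

$$(Az,y)=|z|^2+(Az,y-z)\le|z|^2+\frac\alpha2\left(|z|^2+|z-y|^2\right).$$

Because $1-b=b\alpha$, this gives

$$(Az,d)=|z|^2-b(Az,y)\ge\frac{b\alpha}2\left(|z|^2-|z-y|^2\right)=\frac{b\alpha}2\left(2(A_sd,y)-2\gamma|y|^2\right).$$

Now $2(A_sd,V_k)\ge|V_k|^2-|V_{k-1}|^2$. Dividing by $w_k$, we find

$$(Ax_k,V_k-V_{k-1})\ge\frac{b\alpha}{2q_k}\left[\Big(1-\frac{2\gamma}{s_k}\Big)|V_k|^2-|V_{k-1}|^2\right].$$

Moreover

$$\Big(1-\frac{2\gamma}{s_k}\Big)\frac{s_{k+1}}{s_k}=1+\frac{2b}{s_k}-\frac{2\gamma}{s_k^2}\ge\omega_k,$$

which means that $(1-2\gamma/s_k)/q_k\ge1/q_{k+1}$. Hence

$$(Ax_k,V_k-V_{k-1})\ge\frac{b\alpha}2\left(\frac{|V_k|^2}{q_{k+1}}-\frac{|V_{k-1}|^2}{q_k}\right). \tag{18}$$

For $k=1$ we need a little more. We have $x_1=(1+\phi)V_1$ with $\phi=b/s_1\le1/4$. Also $b\alpha<1$ and $q_2\ge q_1\ge2$. So

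$$(Ax_1,V_1)-\frac12|x_1|^2=\frac{1-\phi^2}2|V_1|^2\ge\frac14|V_1|^2\ge\frac{b\alpha}{2q_2}|V_1|^2 .$$

We add (18) for $k=2,\dots,l$ to this inequality and use (17):

$$\frac12|x_1|^2+\frac{b\alpha}{2q_{l+1}}|V_l|^2\le\alpha|u^{(0)}||V_l|\le\frac{b\alpha}{2q_{l+1}}|V_l|^2+\frac{\alpha q_{l+1}}{2b}|u^{(0)}|^2 .$$

Since $x_1=u^{(l)}$, it follows that

$$|u^{(l)}|^2\le\alpha(1+\alpha)\,q_{l+1}\,|u^{(0)}|^2. \tag{19}$$

It remains to estimate $q_{l+1}$. As $2b\le1$, Bernoulli's inequality gives

$$\omega_k\ge\Big(1+\frac{2b}{s_k}\Big)\Big(1-\frac1{\delta s_k^2}\Big)\ge\Big(\frac{s_{k+1}}{s_k}\Big)^{2b}\Big(1-\frac1{\delta s_k^2}\Big).$$

The product over $k$ of the last factors is at least $1/4$, because $1-x\ge4^{-x}$ on $[0,\frac12]$. Therefore $w_{l+1}\le4(s_1/s_{l+1})^{2b}$. Using $s_1\le2/\delta$ and $s_{l+1}/s_1\le3l/2$, we get

$$q_{l+1}\le4s_1\Big(\frac{s_{l+1}}{s_1}\Big)^{2\gamma}\le\frac{12}\delta\,l^{2\gamma}.$$

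With (19), this yields $|u^{(l)}|^2\le24\alpha^2\delta^{-1}l^{2\gamma}|u^{(0)}|^2$, and (7) follows. □

Combining Theorem 6 with Lemma 4 gives a convergence rate.

**Theorem 7** *Assume (2) and (4)–(6), and let $N=\lceil(1+2\chi)/\delta^2\rceil$. Then for all $l\ge1$,*

$$|c-c^{(l)}|\le\frac{9\alpha}{\sqrt\delta}\,\min\{l,N\}^{\gamma}\,e^{-l/(2N)}\,|c-c^{(0)}|. \tag{20}$$

**Proof:** By (9) and (5), $|v^{(i+1)}|\le(1-\delta)|v^{(i)}|+2|u^{(i+1)}|$. By convexity,

$$|v^{(i+1)}|^2\le(1-\delta)|v^{(i)}|^2+\frac4\delta|u^{(i+1)}|^2 .$$

Sum over finitely many $i\ge j$, use (12) and pass to the limit. We obtain

$$T_j:=\sum_{i\ge j}|v^{(i)}|^2\le\Big(\frac1\delta+\frac{2\chi}{\delta^2}\Big)|v^{(j)}|^2\le N|v^{(j)}|^2 .$$

Thus $T_{j+1}=T_j-|v^{(j)}|^2\le(1-1/N)T_j$, and so $T_j\le Ne^{-j/N}|u^{(0)}|^2$.

If $l\le N$, then (20) follows from Theorem 6, since $5\sqrt e<9$. If $l>N$, one of the $N$ indices $j=l-N,\dots,l-1$ satisfies

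$$|v^{(j)}|^2\le T_{l-N}/N\le e^{1-l/N}|u^{(0)}|^2 .$$

Theorem 6, applied from the starting pair $(c+v^{(j)},\lambda^{(j)})$, gives $|u^{(l)}|\le5\alpha\delta^{-1/2}N^\gamma|v^{(j)}|$. This proves (20). □

## 5 Examples attaining the rate

In this section $\alpha>1$, and $A$ is the matrix (16) unless stated otherwise. We first construct a monotone curve of matrices. We then follow the algorithm along this curve, and finally realize the curve by admissible weights.

Let $e_1=(1,0)^T$ and

$$\kappa=\sqrt{\frac{\alpha-1}{\alpha+1}}=\sqrt{2\gamma},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad P=\frac\alpha2\begin{pmatrix}\kappa^2&\kappa\\ \kappa&2+\kappa^2\end{pmatrix}.$$

For $h>0$, put

$$R(h)=\exp\Big(\frac\kappa2(\log h)\,J\Big),\qquad \Gamma(h)=\frac1h\,R(h)PR(h)^T .$$

The matrix $R(h)$ is a rotation, and it commutes with $A$.

**Lemma 8** *The matrix $\Gamma(h)$ is positive definite, $\Gamma'(h)\preceq0$, and $\|\Gamma'(h)\|\le2\alpha h^{-2}$. Moreover*

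$$\Pi=A^{-1}P-\frac\kappa2J+\gamma I$$

*satisfies $\Pi e_1=0$ and $\Pi^2=\Pi$.*

**Proof:** The trace and the determinant of $P$ are positive, so $\Gamma(h)$ is positive definite. Differentiation gives

$$-h^2R(h)^T\,\Gamma'(h)\,R(h)=P-\frac\kappa2(JP-PJ)=\alpha\begin{pmatrix}\kappa^2&\kappa\\ \kappa&1\end{pmatrix}.$$

The last matrix is nonnegative and has norm $\alpha(1+\kappa^2)\le2\alpha$.

Using $\sqrt{\alpha^2-1}=\kappa(\alpha+1)$ and $\kappa^2(\alpha+1)=\alpha-1$, we compute

$$A\Big(\frac\kappa2J-\gamma I\Big)e_1=\frac12A\begin{pmatrix}-\kappa^2\\ \kappa\end{pmatrix}=\frac\alpha2\begin{pmatrix}\kappa^2\\ \kappa\end{pmatrix}=Pe_1 .$$

Hence $\Pi e_1=0$. The symmetric part of $A^{-1}$ is $\alpha^{-2}I$, so

$$\operatorname{tr}\Pi=\frac{\operatorname{tr}P}{\alpha^2}+2\gamma=\frac2{\alpha+1}+\frac{\alpha-1}{\alpha+1}=1 .$$

A singular $(2,2)$ matrix with trace one is a projection, by the Cayley–Hamilton theorem. □

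**Lemma 9** *Let $\tau>0$ and $C_0\ge0$. There is an integer $a\ge1$, depending only on $\alpha$, $\tau$ and $C_0$, with the following property. Let $l\ge1$ and $h_j=a+l-j$, and let $B_0,\dots,B_{l-1}$ be symmetric nonnegative matrices with*

$$\|B_j-\Gamma(h_j)\|\le C_0h_j^{-2}. \tag{21}$$

*Then the solution of (10) with $\tau_j=\tau$ and $u^{(0)}=v^{(0)}=R(h_0)e_1$ satisfies*

$$\|u^{(l)}\|\ge\frac12\Big(\frac{a+l}{a+1}\Big)^\gamma\|u^{(0)}\|.$$

**Proof:** The constants in the $O$ terms below depend only on $\alpha$, $\tau$ and $C_0$. For $j<l$ we have $h_j\ge2$, $\|B_j\|=O(h_j^{-1})$ and $\|(A+\tau B_j)^{-1}\|\le1$. By (10),

$$u^{(j+1)}=v^{(j)}-\tau(A+\tau B_j)^{-1}B_jv^{(j)},$$

and therefore

$$v^{(j+1)}=v^{(j)}-A^{-1}B_ju^{(j+1)}=\left(I-A^{-1}\Gamma(h_j)+O(h_j^{-2})\right)v^{(j)} .$$

We remove the rotation and the expected growth by setting

$$y_j=(h_j/h_0)^\gamma R(h_j)^Tv^{(j)},$$

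so that $y_0=e_1$. Since $h_{j+1}=h_j-1$,

$$\Big(\frac{h_{j+1}}{h_j}\Big)^\gamma R(h_{j+1})^TR(h_j)=I+\frac1{h_j}\Big(\frac\kappa2J-\gamma I\Big)+O(h_j^{-2}).$$

Also $R(h_j)^TA^{-1}\Gamma(h_j)R(h_j)=h_j^{-1}A^{-1}P$. It follows that

$$y_{j+1}=\Big(I-\frac1{h_j}\Pi+E_j\Big)y_j,\qquad E_j=O(h_j^{-2}).$$

Consider the norm $\|y\|_*=\|\Pi y\|+\|(I-\Pi)y\|$, which dominates $\|y\|$. By Lemma 8, $I-\Pi/h_j$ is a contraction in this norm, it fixes $e_1$, and $\|e_1\|_*=1$. Hence

$$1+\|y_{j+1}-e_1\|_*\le(1+\|E_j\|_*)\left(1+\|y_j-e_1\|_*\right).$$

We have $\sum_{j<l}\|E_j\|_*=O(1/a)$ and $\tau\|B_{l-1}\|=O(1/a)$. Choose $a$ so large that both quantities are at most $1/4$. Then $\|y_{l-1}-e_1\|\le e^{1/4}-1<1/3$, and so

$$\|v^{(l-1)}\|\ge\frac23\Big(\frac{a+l}{a+1}\Big)^\gamma .$$

Finally, $v^{(l-1)}=(I+\tau A^{-1}B_{l-1})u^{(l)}$ and $\|A^{-1}\|\le1$. Thus $\|u^{(l)}\|\ge\frac34\|v^{(l-1)}\|$, which gives the claim. □

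The lower bound can now be proved.

**Theorem 10** *Let $\alpha>1$, $0<\rho\le2r$ and $\mu>1$. There is a constant $C$, depending only on $\alpha$, $r/\rho$ and $\mu$, with the following property. For every $l\ge1$ there are a system (1) satisfying (2) with $A_s=I$, a starting pair satisfying (6), and matrices $M_j$ for which (4) holds, such that algorithm (3) with $r_j=r$ and $\rho_j=\rho$ gives*

$$|c-c^{(l)}|\ge C^{-1}\,l^\gamma\,|c-c^{(0)}|>0. \tag{22}$$

*The example can be chosen in either of the following forms.*

*(a) $n=m=2$, $L=I$ and $C^{-1}l\le\chi\le Cl$.*

*(b) $m=2l$, $n=2l+2$, $L$ has full row rank, $M_0=I$, and all $M_j$ are diagonal. Each diagonal entry of $M_j^{-1}$ is multiplied by $\mu$ at every step until it reaches a prescribed ceiling, and then stays constant.*

**Proof:** We take $F=0$ and $G=0$, so that $c=0$, and we put $\tau=r/\rho$.

For (a), apply Lemma 9 with $C_0=0$. Take $M_j=\rho\,\Gamma(h_j)^{-1}$ for $j<l$, and $M_j=M_{l-1}$ afterwards. Then $B_j=W_j=\Gamma(h_j)$ for $j<l$. Since $h_j$ decreases with $j$, Lemma 8 gives (4). The choice $c^{(0)}=R(h_0)e_1$ and $\lambda^{(0)}=-Ac^{(0)}$ satisfies (6), and Lemma 9 gives (22). In this example $\chi=\alpha^2\|P^{-1}\|(a+l)$.

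For (b), apply Lemma 9 with

$$C_0=2\alpha\sum_{k\ge1}(1+k)^2\mu^{-k}.$$

Put $\Delta_0=\Gamma(h_0)$ and $\Delta_i=\Gamma(h_i)-\Gamma(h_{i-1})$ for $1\le i<l$. By Lemma 8 these matrices are nonnegative, and $\|\Delta_i\|\le2\alpha h_i^{-2}$ for $i\ge1$. Let $L_0$ be the $(2l,2)$ matrix with block rows

$$(\rho\mu^i)^{-1/2}\Delta_i^{1/2},\qquad i=0,\dots,l-1 .$$

Let $M_j^{-1}$ be the diagonal matrix whose $i$-th block is $\mu^{\min\{i,j\}}I_2$. These matrices have the stated form. For $j<l$,

$$B_j=\rho L_0^TM_j^{-1}L_0=\Gamma(h_j)+\sum_{j<i<l}\mu^{j-i}\Delta_i .$$

Since $h_j\le(1+i-j)h_i$ for $i>j$, condition (21) holds.

The matrix $L_0$ has rank two, because $\Delta_0$ is positive definite. So there is $\lambda^{(0)}$ with $L_0^T\lambda^{(0)}=-AR(h_0)e_1$. Lemma 9 now gives (22) for the pair $(A,L_0)$.

To obtain full row rank, replace this pair by

$$\begin{pmatrix}A&0\\0&I_{2l}\end{pmatrix},\qquad L=\begin{pmatrix}L_0&\eta I_{2l}\end{pmatrix},$$

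and keep $M_j$ and $\lambda^{(0)}$. Condition (2) still holds, and $c=0$. The vector $c^{(0)}$ determined by (6) and the iterates $c^{(1)},\dots,c^{(l)}$ depend continuously on $\eta$. At $\eta=0$ they are the previous vectors, completed by zeros. Hence (22) holds for small $\eta>0$ after $C$ is doubled. □

For $\rho<2r$, example (a) has $N$ comparable to $l$. It therefore attains both (7) and (20) up to constant factors. So $\gamma$ cannot be lowered, either as the exponent of $l$ or as the exponent of $\chi$.

Example (b) should be compared with (15). If every weight is multiplied by $\mu$ at every step, the amplification is bounded independently of $L$ and $l$. Imposing individual ceilings on the weights is enough to produce the order $l^\gamma$.

In infinite dimensions the same construction gives divergence.

**Corollary 11** *Let $\alpha>1$, $0<\rho\le2r$ and $\mu>1$. There are bounded operators $A$ and $L$ on $\ell^2$, with $A_s=I$, $\|A\|=\alpha$ and $L$ injective, a vector $F\in\ell^2$, and diagonal operators $M_j$ as in Theorem 10(b), with the following property. The iterates of (3) with $r_j=r$, $\rho_j=\rho$, $G=0$ and $\lambda^{(0)}=0$ satisfy*

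$$\|c^{(l)}\|\ge \frac{l^\gamma}{C\log_2l}\qquad\text{for } l=2,4,8,\dots$$

**Proof:** Take the orthogonal sum over $\nu\ge1$ of the pairs $(A,L_0)$ and of the weights constructed in the proof of (b) for $l=2^\nu$. The resulting $L$ is injective. It is bounded because

$$\rho L_0^TL_0\preceq\sum_i\Delta_i=\Gamma(a+1),$$

and $a$ does not depend on $\nu$. Also $I\preceq M_j^{-1}\preceq\mu^jI$.

In block $\nu$, let $F_\nu=\nu^{-1}AR(h_0)e_1$. Then $F\in\ell^2$, and the algorithm acts on each block separately. In block $\nu$ the solution is $c=0$, and the initial error is $\nu^{-1}R(h_0)e_1$. By Lemma 9, this block of $c^{(l)}$ has norm at least $l^\gamma/(C\nu)$ when $l=2^\nu$. □

This does not contradict the argument of Lemma 4, which requires a multiplier. The problem just constructed has none in $\ell^2$.

## 6 Conclusion

With nondecreasing weights and under (2) and (5), the augmented Lagrangian algorithm for (1) converges, and its root mean square energy error is at most $\alpha$ times the initial error. A single iterate, however, can have an error larger than the initial one by a factor of order $\min\{l,1+\chi\}^\gamma$. The exponent $\gamma=(\alpha-1)/(2(\alpha+1))$ is exact for every $\alpha>1$.

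Two questions remain. At the endpoint $\rho=2r$, Theorems 5 and 10 only place the exponent of $l$ between $\gamma$ and $1/2$. Also, the examples are algebraic and their weights are prescribed in advance. We do not know whether the same growth occurs for discretized flow problems, or for rules that select the weights from the residuals.
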